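# A risk inequality under bias constraints and the cost of adaptation for linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the risk at one point of a Gaussian shift model when only the bias is constrained, along an arc elsewhere in the model. For any linear functional and any two intersecting convex parameter spaces, we then determine, up to universal constants, which bounds on bias and variance over the first space are compatible with a given larger bound on risk over the second. The answer involves a new modulus of continuity. The same modulus gives the cost of adapting to the two spaces when the white noise observation is replaced by an arbitrary quantum measurement of the underlying coherent state. The first result extends to densities bounded above and below, if the bias bound is not exponentially small relative to the risk.

*Key words and phrases.* Adaptive estimation, bias–variance tradeoff, constrained risk inequality, modulus of continuity, white noise model, coherent states.

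## 1. Introduction

An estimator that must be reliable over a parameter space $G$ is often asked to do especially well over a second space $F$. The request may concern its risk on $F$. It may instead concern only its bias, which is what remains when many independent estimates are averaged. For linear functionals these two requests have been understood to very different degrees.

Lepskii (1990) found that minimax risk over one smoothness class forces a logarithmic loss over a rougher one. Brown and Low (1996) derived this from a two point inequality, and Efromovich and Low (1994) treated nested symmetric classes. Cai and Low (2005) proved that the two point bound has the right order for any two intersecting convex spaces.

For bias the known results concern a single space. Liu and Brown (1993) studied the nonexistence of unbiased estimators. Low (1995) found the exact tradeoff between bias and variance over one convex space, where affine estimators are optimal. Derumigny and Schmidt-Hieber (2023) give lower bounds in more general models. When bias is constrained on $F$ and risk is measured on $G$, two point bounds can miss an unbounded factor and affine estimators can lose a power of the sample size. As far as we know, no general theory covers this case.

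In this paper we give one. Section 2 evaluates the inequality of Brown and Low at complex parameter values and obtains a bound that needs no constraint on variance. Section 3 shows that this bound is the only missing obstruction. For two intersecting convex spaces, four conditions characterize the attainable bounds $\varepsilon\le s\le r$ on the bias over $F$, the standard deviation over $F$ and the root risk over $G$, up to universal constants. Neither symmetry nor nesting is assumed. The two-space theorem of Cai and Low and, up to constants, the theorem of Low are boundary cases.

Section 4 asks how much of the cost of adaptation is due to the way the data were collected. The white noise model describes one particular measurement of a coherent quantum state. When all measurements are allowed, the two point condition drops out and the new condition remains. Thus the part of the cost that no measurement can avoid is the cost of small bias in the ordinary model. For nested spaces whose minimax risks differ by a factor $e^L$, its largest possible order is $L/\ln L$, against $L$ for ordinary estimators. There are also smoothness classes for which every measurement pays Lepskii's full penalty. Section 5 treats regression and density estimation. We do not obtain sharp constants or treat a continuum of spaces.

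Several ideas are borrowed. The passage from a modulus to linear statistics follows Donoho and Liu (1991) and Donoho (1994). Complex analysis is used for other bias–variance problems by Polyanskiy and Wu (2019) and Lu (2026). Restricting an entire function to an analytic disc is standard in pluripotential theory; see Poletsky (1993).

## 2. A risk inequality under a bias constraint

Let $H$ be a real separable Hilbert space and let $P_x$ be the law of $Y=x+W$, where $x\in H$ and $W$ is white noise. Thus $\langle u,Y\rangle\sim N(\langle u,x\rangle,|u|^2)$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change from line to line.

In this model the inequality of Brown and Low (1996) states that, for every statistic $\delta$,
$$|\theta-\theta'|\le \{E_x(\delta-\theta)^2\}^{1/2}+\{E_{x'}(\delta-\theta')^2\}^{1/2}e^{|x-x'|^2/2}. \tag{2.1}$$
We replace the point $x'$ by an arc. Let $x_0,x_1,\dots$ be points of $H$ with $x_j=x_\infty$ for all large $j$, and put
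$$z(t)=(1-t)\sum_{j\ge0}t^jx_j,\qquad D=\sum_{j\ge 0}|x_j-x_\infty|^2 .$$

**Theorem 1.** *Let $\varepsilon>0$. Suppose that $|E_{z(t)}\delta|\le\varepsilon$ for $0\le t\le 1/4$ and that $|\theta|\ge\varepsilon\exp\{\max(1,8D)\}$. Then for every $x\in H$,*
$$E_x(\delta-\theta)^2\ge \frac{\theta^2}{100}\,e^{-2|x-x_\infty|^2}. \tag{2.2}$$

**Proof.** Assume $R=E_x(\delta-\theta)^2<\infty$. For $z$ in the complex span of $x$ and the $x_j$, define
$$\varphi(z)=E_x\big[\delta\exp\{\langle z-x,Y-x\rangle-\langle z-x,z-x\rangle/2\}\big],$$
with the inner product extended bilinearly. This function is entire and equals $E_z\delta$ for real $z$. The exponential has mean one and absolute second moment $e^{|z-x|^2}$. Hence
$$|\varphi(z)-\theta|\le R^{1/2}e^{|z-x|^2/2}\le \rho\, e^{|z-x_\infty|^2},\qquad \rho=R^{1/2}e^{|x-x_\infty|^2}. \tag{2.3}$$

The arc extends to the polynomial $z(\zeta)=x_\infty+(1-\zeta)\sum_j(x_j-x_\infty)\zeta^j$. Let $h\ge0$ be the harmonic function on the unit disc with boundary values $|z(\zeta)-x_\infty|^2$. For $|\zeta|=1$ and $0\le t<1$,
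$$|\zeta-t|^2=(1-t)^2+t|1-\zeta|^2\ge (1+t)^2|1-\zeta|^2/4 .$$
Poisson's formula and Parseval's identity now give the first bound below, and Cauchy–Schwarz gives the second:
$$h(t)\le 4D\,\frac{1-t}{1+t},\qquad |z(t)-x_\infty|^2\le D\,\frac{1-t}{1+t}.$$
Put $L=\ln(|\theta|/\varepsilon)$ and $t_*=e^{-1/L}$. Since $(1-t_*)/(1+t_*)\le 1/(2L)$ and $D\le L/8$,
$$h(t_*)\le 1/4,\qquad |z(t_*)-x_\infty|^2\le 1/16. \tag{2.4}$$

The function
$$u(\zeta)=\ln|\varphi(z(\zeta))|-\ln(|\theta|+\rho)-h(\zeta)$$
is subharmonic, or identically $-\infty$. By (2.3) it is nonpositive on the unit circle and hence on the disc. By hypothesis $u\le -L$ on $[0,1/4]$. On the half plane $\operatorname{Re}w>0$ with the ray $[\ln4,\infty)$ removed, consider
$$u(e^{-w})+\frac{2L}{\pi}\operatorname{Re}\arcsin\frac{w}{\ln 4}.$$
The second term is harmonic, lies between $0$ and $L$, and tends to $0$ on the imaginary axis. So the sum is subharmonic, is bounded above, and has upper limit at most zero at every finite boundary point. By the extended maximum principle [Ransford (1995), Section 3.6] it is nonpositive. Taking $w=1/L$ gives $u(t_*)\le-1/(\pi\ln2)$. With (2.3) and (2.4),
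$$|\theta|-\rho e^{1/16}\le|\varphi(z(t_*))|\le(|\theta|+\rho)\,e^{1/4-1/(\pi\ln 2)}\le0.812\,(|\theta|+\rho).$$
Therefore $\rho\ge|\theta|/10$, which is (2.2). □

**Remark.** If $x_j=x$ for all $j\ge1$, then $D=|x_0-x|^2$, the squared distance in (2.1). In general $D$ is the local Dirichlet integral of $z$ at $1$, in the terminology of Richter and Sundberg (1991).

The converse will need a statistic whose mean is extremely close to one on a thin ellipsoid and whose size decays away from it. We obtain one by estimating a smoothed Poisson probability without bias.

**Proposition 1.** *Let $m\ge1$, and let $B\ge0$ be an operator of finite rank on $H$ with eigenvalues $b_k\le2^{1-k}m$, $k=1,2,\dots$. For each $\eta\ge m$ there is a statistic $\chi_\eta$, jointly measurable in $(\eta,Y)$, such that*
$$|\chi_\eta|\le C\min\Big\{1,\ \exp\Big(\frac{3\eta}m-\frac{\langle Y,BY\rangle}{16m}\Big)\Big\} \tag{2.5}$$
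*and, for all $x$,*
$$0\le1-E_x\chi_\eta\le\min\big\{1,\ \exp\big(\tfrac18\langle x,(e^B-1)x\rangle-\eta\big)\big\}. \tag{2.6}$$

**Proof.** Write $x^k$ and $Y^k$ for coordinates along the eigenvectors with $b_k>0$. Let $N=\sum b_kn_k$, where the $n_k$ are independent Poisson variables with means $(x^k)^2/8$. Fix a smooth $\Psi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. We shall arrange that $E_x\chi_\eta=E\Psi(N/\eta)$. Then (2.6) follows from $P(N>\eta)\le e^{-\eta}Ee^N$.

For complex $|\zeta|\le1$ let
$$J(\zeta,y)=\Big(\frac4{3+\zeta}\Big)^{1/2}\exp\Big\{\frac{(\zeta-1)y^2}{2(3+\zeta)}\Big\}.$$
A Gaussian integral gives $E_xJ(\zeta,Y^k)=\exp\{(\zeta-1)(x^k)^2/8\}=E\zeta^{n_k}$. Also, since $\operatorname{Re}(3+\zeta)^{-1}\ge(3+|\zeta|)^{-1}$,
$$\operatorname{Re}\frac{\zeta-1}{3+\zeta}\le-\frac{1-|\zeta|}4,\qquad \Big|\frac4{3+\zeta}\Big|\le\min\Big\{2,\ 1+\frac{|1-\zeta|}2\Big\}. \tag{2.7}$$

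Let $0\le\lambda\le\eta/m$. Fourier inversion of $e^{\lambda v}\Psi(v)$ gives
$$\Psi(v)=\int e^{(i\xi-\lambda)v}\,\Theta_\lambda(\xi)\,d\xi,\qquad|\Theta_\lambda(\xi)|\le \frac{Ce^{3\lambda}}{1+\xi^2}.$$
Put $\zeta_k=\exp\{(i\xi-\lambda)b_k/\eta\}$ and
$$\chi_\eta=\operatorname{Re}\int\Theta_\lambda(\xi)\prod_kJ(\zeta_k,Y^k)\,d\xi .$$
We have $|1-\zeta_k|\le(1+|\xi|)2^{1-k}$. In the second part of (2.7), use the bound $2$ when $2^k\le1+|\xi|$ and the other bound otherwise. This gives
$$\prod_k|4/(3+\zeta_k)|\le e^2(1+|\xi|).$$
Moreover $1-|\zeta_k|\ge\lambda b_k/(2\eta)$, because $\lambda b_k\le\eta$. As $(1+|\xi|)^{1/2}/(1+\xi^2)$ is integrable,
$$|\chi_\eta|\le C\exp\{3\lambda-\lambda\langle Y,BY\rangle/(16\eta)\}.$$
By Fubini's theorem $E_x\chi_\eta=E\Psi(N/\eta)$ for all $x$. Completeness of the normal family and continuity show that $\chi_\eta$ does not depend on $\lambda$. The choices $\lambda=0$ and $\lambda=\eta/m$ yield (2.5). □

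## 3. Applications

### A. Bias, variance and risk over two convex spaces

Let $\mathcal V$ be a real vector space, and let $S:\mathcal V\to H$ and $T:\mathcal V\to\mathbb R$ be linear. We observe $Y=Sf+W$ and estimate $Tf$. Let $F,G\subset\mathcal V$ be convex with $F\cap G\ne\emptyset$. For $0<\varepsilon\le s\le r$, call $(\varepsilon,s,r)$ *attainable* if some estimator $\delta$ satisfies
$$\sup_F|E_f\delta-Tf|\le\varepsilon,\qquad\sup_F\operatorname{Var}_f\delta\le s^2,\qquad\sup_GE_g(\delta-Tg)^2\le r^2 .$$

A *chain* of length $m$ is a tuple $(g;f_0,\dots,f_{m-1})$ with $g\in G$ and
$$f_0\pm2^{-j}(f_j-f_0)\in F,\qquad 0\le j<m .$$
Thus $f_0\in F$, while $f_j$ ranges over a $2^j$-fold dilation about $f_0$ of the part of $F$ that is symmetric about $f_0$. The chain is *short* if $\sum_j|S(g-f_j)|^2\le m$. With $\bar f=m^{-1}\sum_j f_j$, define
$$\Omega_m=\sup\{|Tg-T\bar f|:\ (g;f_0,\dots,f_{m-1})\text{ is a short chain}\}. \tag{3.1}$$

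Put $l=1+\lfloor\log_2(r/s)\rfloor$ and $m=1+\lfloor\log_2(r/\varepsilon)\rfloor$. These integers do not change when the triple is multiplied by a constant. Consider the conditions
$$|T(f-f')|\le\varepsilon+s|S(f-f')|\quad\text{for } f,f'\in F, \tag{3.2}$$
$$|T(g-g')|\le r+r|S(g-g')|\quad\text{for } g,g'\in G, \tag{3.3}$$
$$|T(g-f)|\le r\quad\text{for }f\in F,\ g\in G\text{ with }|S(g-f)|^2\le l, \tag{3.4}$$
$$\Omega_m\le r. \tag{3.5}$$

**Theorem 2.** *There is a universal constant $C$ such that the following hold for all linear $S,T$, all intersecting convex $F,G$ and all $0<\varepsilon\le s\le r$.*

(i) *If $(\varepsilon,s,r)$ is attainable, then $(C\varepsilon,Cs,Cr)$ satisfies (3.2)–(3.5).*

(ii) *If $(\varepsilon,s,r)$ satisfies (3.2)–(3.5), then $(C\varepsilon,Cs,Cr)$ is attainable. The estimator may be taken to be a function, of at most linear growth, of finitely many linear statistics.*

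We use a familiar duality.

**Lemma 1.** *Let $\mathcal C$ be convex, $\tau$ a linear functional, $\Sigma$ a linear map into a Hilbert space and $\beta>0$. If $\tau p\le\alpha+\beta|\Sigma p|$ for $p\in\mathcal C$, then for some $v$ with $|v|\le\beta$ we have $\tau p\le\alpha+\langle v,\Sigma p\rangle$ on $\mathcal C$. The hypothesis holds with $\alpha=\beta$ if $0\in\mathcal C$ and $\tau p\le\beta$ whenever $p\in\mathcal C$ and $|\Sigma p|\le1$.*

**Proof.** Separate the convex set $\{(\Sigma p,\tau p-\alpha)\}$ from the open cone $\{(y,t):t>\beta|y|\}$. For the last claim, divide $p$ by $\max(1,|\Sigma p|)$. □

**Proof of Theorem 2.** Translate so that $0\in F\cap G$. The chains then form a convex set containing $0$. By shrinking toward $0$ we obtain a *scaling property*: if any of (3.2)–(3.5) holds for $S$, then it holds for $S/K$, $K\ge1$, with the triple multiplied by $K$.

Under (3.2), Lemma 1 applied to $F-F$ gives $a\in H$ such that, with $T_0=T-\langle a,S\,\cdot\rangle$,
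$$|a|\le s,\qquad |T_0|\le\varepsilon\ \text{ on }F-F. \tag{3.6}$$
In a chain, $2^{1-j}(f_j-f_0)\in F-F$, so $|T_0f_j|\le2^j\varepsilon\le r$. In a short chain, $|S(g-\bar f)|\le1$. Hence
$$|(Tg-T\bar f)-T_0g|\le2r\quad\text{for every short chain.} \tag{3.7}$$

*Part* (i). Integrating the Cramér–Rao inequality along segments gives (3.2) and (3.3) for the doubled triple. For $f$ and $g$ as in (3.4), inequality (2.1) gives $|T(g-f)|\le r+\sqrt2\,se^{l/2}\le4r$.

It remains to bound $\Omega_m$. Take $a$ as in (3.6), with $|a|\le s$ and $2\varepsilon$ in place of $\varepsilon$. The statistic $\delta'=\delta-\langle a,Y\rangle$ satisfies $|E_f\delta'|\le3\varepsilon$ on $F$ and $E_g(\delta'-T_0g)^2\le4r^2$ on $G$.

Given a short chain, put $f_j=\bar f$ for $j\ge m$, and let $h_j=2^{-j}(f_j-f_0)$. Then $h_1,\dots,h_m$ lie in the symmetric convex set $(F-f_0)\cap(f_0-F)$. For $0\le t\le1/4$,
$$f(t):=(1-t)\sum_{j\ge0}t^jf_j=f_0+(1-t)\sum_{1\le j<m}(2t)^jh_j+(2t)^mh_m\in F, \tag{3.8}$$
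because the coefficients of the $h_j$ are nonnegative with sum at most one.

Apply Theorem 1 to $\delta'$ with $x_j=Sf_j/4$, $x=Sg/4$ and $\theta=T_0g/4$. As $x_\infty$ is the mean of $x_0,\dots,x_{m-1}$, we have $D\le m/16$ and $|x-x_\infty|\le1/4$. Either
$$|\theta|<3\varepsilon e^{\max(1,m/2)}\le9r,$$
or (2.2) gives $|\theta|\le20e^{1/16}r$. So $|T_0g|\le88r$, and (3.7) for the doubled triple gives $\Omega_m\le 92r$.

*Part* (ii). By adding independent noise, $Y$ can be turned into five independent observations with mean $Sf/\sqrt5$ and unit noise. By the scaling property we may therefore assume that five independent copies $Y_1,\dots,Y_5$ of $Y$ are given. Normalize $T$ so that $3r=1$. By (3.7), $|T_0g|\le1$ for every short chain. Since $s\sqrt l\le r$, the same bound holds for $g$ as in (3.4).

*Step 1: an estimator with small variance on $F$.* This step follows the ideas of Cai and Low (2005). By (3.3) and Lemma 1, some linear statistic $\langle b,Y_1\rangle$ estimates $T_0g$ with risk at most $C$ on $G$. Lemma 1 applied to $G\times F$ gives $u_\pm$ with $|u_\pm|^2\le1/l$ and
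$$\pm T_0g\le1+\langle u_\pm,S(g-f)\rangle,\qquad g\in G,\ f\in F .$$
Let $\delta_1$ be the point nearest to $\langle b,Y_1\rangle$ in the interval
$$\big[-(\langle u_-,Y_1\rangle-3)_+,\ (\langle u_+,Y_1\rangle-3)_+\big].$$
Taking $g=0$ shows that $\langle u_\pm,Sf\rangle\le1$ on $F$. So, with $Z$ standard normal,
$$E_f\delta_1^2\le2E(l^{-1/2}Z-2)_+^2\le Ce^{-2l}\le Cs^2,\qquad f\in F. \tag{3.9}$$
Taking $f=0$ shows that $T_0g$ is within $4+\sum_\pm|\langle u_\pm,Y_1-Sg\rangle|$ of the interval. So
$$E_g(\delta_1-T_0g)^2\le C,\qquad g\in G. \tag{3.10}$$

*Step 2: the dual form of (3.5).* Lemma 1 applied to the set of chains gives $v_0,\dots,v_{m-1}$ with $\sum|v_j|^2\le1/m$ such that every chain satisfies
$$T_0g\le1+\sum_j\langle v_j,S(g-f_j)\rangle .$$
Put $v=\sum v_j$ and $v_j=0$ for $j\ge m$. Taking all $f_j=0$ gives
$$T_0g\le1+\langle v,Sg\rangle,\qquad g\in G. \tag{3.11}$$
For $f\in F$, take instead $g=0$, $f_0=f/2$ and $f_j=(1\pm2^j)f/2$ for $j\ge1$. Every choice of signs gives a chain. Hence
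$$\langle v,x\rangle+\sum_{j\ge1}2^j|\langle v_j,x\rangle|\le2,\qquad x\in SF .$$
Let $q$ run over the powers of two with $16\le q<m$. Put
$$v_*=\sum_{j<16}v_j,\qquad w_q=\sum_{q\le j<2q}v_j,\qquad w=\sum_qw_q,\qquad\sigma(x)=2-\langle v_*,x\rangle .$$
Then $v=v_*+w$, and the preceding inequality implies
$$\sigma(x)\ge0,\qquad|\langle w_q,x\rangle|\le2^{1-q}\sigma(x),\qquad x\in SF. \tag{3.12}$$

*Step 3: an ellipsoid.* Let $p_q=|w_q|^2+1/m$. By Cauchy–Schwarz, $\sum_qp_q/q\le2/m$. Define
$$\Gamma=\sum_q\frac{2^q}{p_q}\,w_q\otimes w_q,\qquad B=\ln(1+\Gamma),$$
with $B=0$ if there is no $q$. We need three properties of $B$.

First, let $q_k\le2^{1-k}m$ be the $k$th largest value of $q$. Deleting the $k-1$ rank one terms with $q>q_k$ leaves an operator of norm at most $2^{q_k+1}-1$. So the $k$th largest eigenvalue of $B$ is at most $(q_k+1)\ln2\le q_k$, and Proposition 1 applies.

Second, (3.12) and $p_q\ge1/m$ give
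$$\tfrac18\langle x,(e^B-1)x\rangle\le\tfrac12m\,\sigma(x)^2\sum_q2^{-q}\le2^{-16}m\,\sigma(x)^2,\qquad x\in SF. \tag{3.13}$$

Third, $B=\int_1^\infty\Gamma(t+\Gamma)^{-1}\,dt/t$, and the integrand is operator monotone in $\Gamma$. For $t\in(2^{q/2},2^q]$, keeping only the $q$th term of $\Gamma$ gives
$$\Gamma(t+\Gamma)^{-1}\ge \frac{w_q\otimes w_q}{2p_q}.$$
These intervals are disjoint, so $B\ge\frac{\ln2}4\sum_q(q/p_q)\,w_q\otimes w_q$. By Cauchy–Schwarz,
$$\langle w,y\rangle^2\le\Big(\sum_q\frac{p_q}q\Big)\sum_q\frac q{p_q}\langle w_q,y\rangle^2\le\frac{12}m\langle y,By\rangle\quad\text{for all }y. \tag{3.14}$$

*Step 4: a statistic with mean almost one on $F$.* Put
$$\hat\sigma=8-\langle v_*,Y_2\rangle,\qquad\eta=m(1+2^{-16}\hat\sigma^2),\qquad\chi_+=1\{\hat\sigma\ge0\}\,\chi_\eta(Y_3).$$
Let $f\in F$. Since $|v_*|^2\le16/m$, we have $\hat\sigma\ge\sigma(Sf)\ge0$ except on an event of probability at most $e^{-m}$. Conditioning on $Y_2$ and using (2.6) and (3.13), we find
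$$0\le1-E_f\chi_+\le2e^{-m},\qquad f\in F. \tag{3.15}$$

Next let $U=\langle v_*,Y_2\rangle+\langle w,Y_3\rangle$. Under $g$ it has mean $\langle v,Sg\rangle$ and variance at most $2$. If $\hat\sigma\ge0$ and $U\ge8$, then
$$\langle w,Y_3\rangle^2=(U-8+\hat\sigma)^2\ge(U-8)^2+\hat\sigma^2.$$
As $3\cdot2^{-16}<1/192$, (2.5) and (3.14) give, in all cases,
$$|\chi_+|\le C\exp\{-(U-8)_+^2/192\}.$$
Thus $(1+U_+)|\chi_+|\le C$. With (3.11) this yields
$$(T_0g)_+^2\,E_g\chi_+^2\le C,\qquad g\in G. \tag{3.16}$$

*Step 5: the estimator.* Repeat Steps 2–4 for $-T_0$, using $Y_4$ and $Y_5$, to obtain $\chi_-$. Set
$$\delta=\langle a,Y_1\rangle+\delta_1(1-\chi_+\chi_-).$$
The variables $\delta_1,\chi_+,\chi_-$ are independent, and the last two are bounded. On $F$, by (3.6), (3.9) and (3.15), the variance is at most $Cs^2$ and the absolute bias is at most $\varepsilon+Ce^{-m}\le C\varepsilon$. On $G$,
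$$\delta-Tg=\langle a,Y_1-Sg\rangle+(\delta_1-T_0g)(1-\chi_+\chi_-)-(T_0g)\chi_+\chi_- .$$
Each term has second moment at most $C$, by (3.10), (3.16) and its counterpart for $\chi_-$. Finally, take the conditional expectation given $Y$ to remove the auxiliary noise. □

**Remarks.** If $s=\varepsilon$, then $l=m$. In that case (3.2) and (3.4) give $|T_0g|\le3r$ for every short chain, so $\Omega_m\le5r$. Condition (3.5) is then redundant, and we recover the two-space result of Cai and Low (2005). If $F=G$, then (3.2) implies the other conditions up to constants, in agreement with Low (1995). If $s=r$, so that essentially only the bias is constrained, then (3.4) follows from (3.5) by taking all $f_j$ equal.

### B. Nested spaces and the white noise model

For nested spaces the cost of a bias constraint has a universal upper bound.

**Corollary 1.** *Let $F\subset G$ be nonempty and convex. Suppose (3.2) and (3.3) hold for $(\varepsilon,r_0,r_0)$, and put $L=3+\ln(r_0/\varepsilon)$ and $r=r_0(L/\ln L)^{1/2}$. Then $(C\varepsilon,Cr,Cr)$ is attainable. In general $L/\ln L$ cannot be replaced by a function of smaller order.*

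**Proof.** Only (3.5) needs checking. Take $T_0$ as in (3.6) with $|a|\le r_0$, and let $1\le k\le m$. A short chain has some $j<k$ with $|S(g-f_j)|^2\le m/k$. Also $g-f_j\in2^k(G-G)$ and $|T_0f_j|\le2^k\varepsilon$. Hence (3.3) gives
$$|T_0g|\le2r_0\{2^k+(m/k)^{1/2}\}.$$
Take $k=\lceil\frac14\log_2(2m)\rceil$. Since $m\le CL$, (3.7) gives $\Omega_m\le Cr$.

For the last claim let $\mathcal V=\mathbb R^2$, $S(x,t)=x$, $T(x,t)=t$ and, for $\varepsilon\le1$,
$$F=\{|x|\le1,\ |t|\le\varepsilon/2\},\qquad G=\{|t-x|\le2\}. \tag{3.17}$$
Here $r_0=4$. For $y\ge1$, take $g=(y,y)$, $f_0=0$ and $f_j=(\min(y,2^j),0)$ for $j\ge1$. This chain has $\sum_j|S(g-f_j)|^2\le y^2(1+\log_2y)$. So $\Omega_m^2\ge cm/\ln(2m)$ for every $m$, and Theorem 2(i) applies. □

Now consider $dX_t=f(t)\,dt+n^{-1/2}dW_t$ on $[-\frac12,\frac12]$, with $f$ continuous, $Sf=\sqrt n f$ and $Tf=f(0)$. Fix $M>0$ and integers $1\le k<k'$, and put
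$$\varepsilon_n=n^{-k'/(2k'+1)},\qquad r_n=n^{-k/(2k+1)}.$$
In both examples below the minimax root risks over $F$ and $G$ have orders $\varepsilon_n$ and $r_n$. Constants may depend on $k,k',M$.

**Example 1.** Let $F=\{|f^{(k')}|\le M\}$ and $G=\{|f^{(k)}|\le M\}$, as in Brown and Low (1996). A kernel of order $k'$ with bandwidth $n^{-1/(2k+1)}$ attains $(C\varepsilon_n,Cr_n,Cr_n)$. Small bias is free here, and (3.5) holds at the minimax rate.

**Example 2.** Let $G$ consist of the continuous functions with $|f^{(k)}|\le M$ on $[0,\frac12]$. Let $F$ consist of the members of $G$ that also satisfy $|f^{(k')}|\le M$ on $[-\frac12,0]$. *Among estimators with bias $O(\varepsilon_n)$ on $F$, the best maximum risk over $G$ has exact order $(\ln n/n)^{2k/(2k+1)}$.*

For the lower bound, fix a smooth $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=0$ and $\phi=1$ on $[1,\infty)$. Let $f_j=0$ on the left half of the interval and $f_j(t)=\Delta\phi(2^{j/k}t/b)$ on the right half. Here $\Delta=cb^k$, with $c$ so small that $|f_j^{(k)}|\le2^jM/3$. Let $g=\Delta$ on the right half, continued to the left so that $n\int_{-1/2}^0g^2\le1/2$. This is a chain, and
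$$\sum_j|S(g-f_j)|^2\le m/2+Cnb^{2k+1}.$$
Choosing $b$ to be a small multiple of $(m/n)^{1/(2k+1)}$ gives
$$\Omega_m\ge c(m/n)^{k/(2k+1)}. \tag{3.18}$$
By Theorem 2(i), the root risk is at least $cr_n$. Hence $m\ge c\ln n$, and a second use of (3.18) gives the lower bound.

For the upper bound, one-sided kernels verify (3.2)–(3.4) with $s=\varepsilon=C\varepsilon_n$ and $r=C(\ln n/n)^{k/(2k+1)}$. Condition (3.5) is then redundant.

In this example (3.2)–(3.4) hold for $(C\varepsilon_n,Cr_n,Cr_n)$, so only the new condition detects the logarithm. Affine estimators do much worse. One with finite risk on $G$ must ignore the left half of the data, so its maximum bias is the same on $G$ as on $F$. A bump of height $C\varepsilon_n$ and width of order $\varepsilon_n^{1/k}$ then shows that its variance is at least $cn^{-1}\varepsilon_n^{-1/k}$. This exceeds the optimum by a power of $n$.

## 4. Adaptation

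We return to constraints on risk and enlarge the class of procedures. In the complex Hilbert space $\mathcal H=L^2(P_0)$ let $\psi_x=(dP_x/dP_0)^{1/2}$. These unit vectors span a dense subspace, and
$$\langle\psi_x,\psi_{x'}\rangle=e^{-|x-x'|^2/8}.$$
They are the coherent states with real amplitudes. The family $\{\psi_{Sf}\}$ is the quantum white noise model of Butucea, Guţă and Nussbaum (2018), restricted to real signals.

A *measurement* is a normalized positive operator valued measure $\mathsf M$ on $\mathbb R$. Its outcome in the state $\psi_x$ has law $\langle\psi_x,\mathsf M(\cdot)\psi_x\rangle$; see Holevo (1982). Every ordinary estimator $\delta$ is a measurement, with $\mathsf M(A)$ equal to multiplication by $1\{\delta\in A\}$. Write $Q_x(\theta)$ for the mean squared deviation of the outcome from $\theta$ in the state $\psi_x$.

Inequality (2.1) fails for measurements, because the projection onto $\psi_0$ gives a nontrivial test with no errors under $x=0$. This is the principle of the receiver of Kennedy (1973). The next proposition relates the risk of measurements to the bias of ordinary statistics. It involves neither convexity nor linearity.

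**Proposition 2.** (i) *Let $\delta$ be a statistic with $E_x\delta^2<\infty$ for all $x$, and let $\mu(x)=E_x\delta$. There is a measurement with outcome $\Lambda\ge0$ such that, in every state $\psi_{2x}$,*
$$E\Lambda^2=\mu(x)^2,\qquad E(\Lambda-|\mu(x)|)^2\le\operatorname{Var}_x\delta. \tag{4.1}$$

(ii) *Given a measurement and a point $x$ with $Q_{2x}(0)<\infty$, there is a statistic $\delta$ such that, for all $x',\theta,\theta'$,*
$$E_x(\delta-\theta)^2\le Q_{2x}(\theta),\qquad|E_{x'}\delta-\theta'|\le Q_{2x'}(\theta')^{1/2}e^{|x-x'|^2/2}. \tag{4.2}$$

**Proof.** Fix $x$ and let $x'$ vary. The likelihood ratios $dP_{x'}/dP_x$ span a dense subspace of $L^2(P_x)$. Their inner products are $e^{\langle x'-x,\,x''-x\rangle}$, and so are those of the vectors $\psi_{2x'}/\langle\psi_{2x},\psi_{2x'}\rangle$. Hence a unitary map $V_x:L^2(P_x)\to\mathcal H$ carries the first family to the second. It satisfies
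$$V_x1=\psi_{2x},\qquad\langle\psi_{2x'},V_x\delta\rangle=\langle\psi_{2x'},\psi_{2x}\rangle\,E_{x'}\delta. \tag{4.3}$$

For (i), define $\Phi\psi_{2x}=\mu(x)\psi_{2x}$ on the span of these linearly independent vectors. By (4.3), $\Phi^*\psi_{2x}=V_x\delta$. So $\Phi^*$ is densely defined and $\Phi$ has a closure $\bar\Phi$. Take the spectral measure of $\Lambda=(\Phi^*\bar\Phi)^{1/2}$. Then $\|\Lambda\psi_{2x}\|=|\mu(x)|$ and
$$(\Lambda^2-\mu(x)^2)\psi_{2x}=\mu(x)\,V_x(\delta-\mu(x)).$$
For $\lambda\ge0$ and $\mu\ne0$ we have $|\lambda-|\mu||\le|\lambda^2-\mu^2|/|\mu|$. This proves (4.1) when $\mu(x)\ne0$. When $\mu(x)=0$ the outcome is zero almost surely.

For (ii), Naimark's theorem represents the measurement as the spectral measure of a self-adjoint operator $A$ on a Hilbert space containing $\mathcal H$. Let $\Pi$ be the projection onto $\mathcal H$, and put $\delta=\operatorname{Re}V_x^{-1}\Pi A\psi_{2x}$. The first bound in (4.2) is immediate. If $Q_{2x'}(\theta')<\infty$, then (4.3) and the symmetry of $A$ give
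$$E_{x'}\delta-\theta'=\frac{\operatorname{Re}\langle(A-\theta')\psi_{2x'},\psi_{2x}\rangle}{\langle\psi_{2x'},\psi_{2x}\rangle},$$
and the second bound follows. □

Say that a measurement *achieves* $(\varepsilon,r)$ if $Q_{Sf}(Tf)\le\varepsilon^2$ on $F$ and $Q_{Sg}(Tg)\le r^2$ on $G$.

**Theorem 3.** *Let $S,T$ be linear, $F,G$ intersecting convex sets and $0<\varepsilon\le r$. The following hold with a universal constant $C$.*

(i) *If some measurement achieves $(\varepsilon,r)$, then $(C\varepsilon,C\varepsilon,Cr)$ satisfies (3.2), (3.3) and (3.5).*

(ii) *If $(\varepsilon,\varepsilon,r)$ satisfies (3.2), (3.3) and (3.5), then some measurement achieves $(C\varepsilon,Cr)$.*

**Proof.** Translation of the parameter is implemented by a unitary map, so again let $0\in F\cap G$.

(i) Combining (4.2) with (2.3) gives
$$|\theta-\theta'|\le\{Q_{2x}(\theta)^{1/2}+Q_{2x'}(\theta')^{1/2}\}\,e^{|x-x'|^2/2}.$$
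So $|T(f-f')|\le3\varepsilon$ for $f,f'\in F$ with $|S(f-f')|\le1$, and similarly on $G$. By convexity, (3.2) and (3.3) hold for $(3\varepsilon,3\varepsilon,3r)$. Choose $a$ and $T_0$ as in (3.6) for this triple.

Given a short chain, extended as in (3.8), put $x=Sg/8$, $x_j=Sf_j/8$ and $\theta=T_0g/4$. Both $D$ and $|z(t)-x|^2$ are at most $m/64$, and $|x-x_\infty|\le1/8$. Take $\delta$ from Proposition 2(ii) and let $\delta'=\delta-2\langle a,Y\rangle$. Since $2z(t)=S(f(t)/4)$ and $f(t)/4\in F$,
$$|E_{z(t)}\delta'|\le4\varepsilon e^{m/128}\quad(0\le t\le1/4),\qquad E_x(\delta'-\theta)^2\le49r^2.$$
By Theorem 1, either $|\theta|<4\varepsilon e^{m/128+\max(1,m/8)}\le Cr$ or $|\theta|\le70e^{1/64}r$. Now (3.7) gives $\Omega_m\le Cr$.

(ii) Take $a$ and $T_0$ as in (3.6), with $|a|\le\varepsilon$. By the scaling property and the remarks after Theorem 2, the functional $T_0$ and the map $S/\sqrt5$ satisfy (3.2)–(3.5) for $(C\varepsilon,Cr,Cr)$. Let $\delta$ be the resulting estimator. Its mean $\mu$ satisfies $|\mu|\le C\varepsilon$ on $F$, and its risk for $T_0$ is at most $Cr^2$ on $G$.

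The map $\psi_x\mapsto\psi_{x/\sqrt5}\otimes\psi_{2x/\sqrt5}$ preserves inner products, so measuring the two factors defines a measurement of $\psi_x$. On the first factor observe $Y\sim P_{x/\sqrt5}$. On the second obtain $\Lambda$ from Proposition 2(i). Report
$$\sqrt5\langle a,Y\rangle+\Lambda\operatorname{sgn}\delta(Y),\qquad\operatorname{sgn}0=1 .$$
On $F$ the root risk is at most $\sqrt5|a|+|T_0f|+|\mu|\le C\varepsilon$. On $G$ use
$$|\Lambda\operatorname{sgn}\delta-\mu|\le\big|\Lambda-|\mu|\big|+2|\delta-\mu|$$
and (4.1) to bound the root risk by $Cr$. □

Suppose $\varepsilon$ is at least the minimax root risk over $F$. Then (3.2) holds with $s=\varepsilon$ up to a constant, and Theorems 2 and 3 combine as follows. *Up to universal constants, a measurement can have root risk $\varepsilon$ on $F$ and $r$ on $G$ if and only if an ordinary estimator can have bias $\varepsilon$ on $F$ and root risk $r$ on $F\cup G$.*

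The results of Section 3B therefore become statements about adaptation. For nested spaces, a measurement can be minimax in order on $F$ while inflating the minimax risk on $G$ by at most $CL/\ln L$. The spaces (3.17) require this factor, and by (3.4) they cost ordinary estimators a factor of order $L$.

Examples 1 and 2 have the same minimax rates and the same logarithmic penalty for ordinary estimators. In Example 1 a measurement removes the penalty. In Example 2, by (3.18), no measurement reduces its order.

**Remark.** Let $F_1,\dots,F_K$ be pairwise intersecting convex spaces with targets $r_1\le\dots\le r_K$. If every pair $i\le j$ satisfies the conditions of Theorem 3(ii), then one measurement has root risk at most $CK^{3/2}r_i$ on each $F_i$.

Indeed, split $\psi_x$ into $K^2$ copies of $\psi_{x/K}$. By the scaling property, each pair has an estimate $\delta_{ij}=\delta_{ji}$ with root risks at most $CKr_i$ and $CKr_j$. Report $\max_i\min_j\delta_{ij}$, a device similar to that of Juditsky and Nemirovski (2020). On $F_k$ its error is at most $\max_j|\delta_{kj}-Tf|$.

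## 5. Nonparametric regression and density estimation models

Regression with fixed design points $t_i$ and independent standard normal errors is the case $H=\mathbb R^n$, $Sf=(f(t_i))_{i\le n}$. Theorem 2 applies as it stands, for every design.

For density estimation let $X_1,\dots,X_n$ be independent with density $p$ relative to a probability measure $\nu$ on a Euclidean space. Take $H=L^2(\nu)$ and $Sp=\sqrt n\,p$ in (3.1)–(3.5). No smoothness is required.

**Theorem 4.** *Let $T$ be linear and let $F,G$ be intersecting convex sets of densities, all satisfying $1/\kappa\le p\le\kappa$. For estimators based on $X_1,\dots,X_n$, Theorem 2(i) holds with $C$ depending only on $\kappa$. So does the attainability statement in Theorem 2(ii), provided $m\le n/10$.*

**Proof.** By the scaling property we may multiply $S$ by any positive constant depending on $\kappa$.

For (i) take $Sp=\sqrt{\kappa n}\,p$. Let $g\in F\cup G$, and let $z$ be a complex linear combination of members of $F\cup G$ with $\int z\,d\nu=1$. Cauchy–Schwarz gives
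$$\Big|\int\delta\prod_i z(x_i)\,d\nu^n-\theta\Big|^2\le E_g(\delta-\theta)^2\Big(1+\int\frac{|z-g|^2}g\,d\nu\Big)^n\le E_g(\delta-\theta)^2\,e^{|S(z-g)|^2}.$$
The integral on the left is a polynomial in $z$. Thus (2.1) and (2.3) hold, and Theorem 1 follows as before. The Fisher information along the segment from $f$ to $f'$ is at most $|S(f-f')|^2$. Finally, $\langle a,Y\rangle$ is replaced by $(\kappa/n)^{1/2}\sum_ia(X_i)$, which has mean $\langle a,Sp\rangle$ and variance at most $\kappa^2|a|^2$. The proof of Theorem 2(i) uses nothing else about the model.

For (ii) take $Sp=\{n/(2\kappa)\}^{1/2}p$, and let $\delta$ be the Gaussian estimator from Theorem 2. We transfer it to a Poisson process $\{X_i\}$ with intensity $np/2$, using the correspondence between Gaussian and Poisson chaos [see Last and Penrose (2011)]. For $u\in H$ put
$$e_u=\exp\{\langle u,Y\rangle-|u|^2/2\},\qquad\tilde e_u=\prod_i\{1+(2/(\kappa n))^{1/2}u(X_i)\}.$$
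Both have mean $e^{\langle u,Sp\rangle}$, and
$$E_p\,e_ue_{u'}=e^{\langle u+u',Sp\rangle}\exp\int uu'\,d\nu,\qquad E_p\,\tilde e_u\tilde e_{u'}=e^{\langle u+u',Sp\rangle}\exp\int uu'\,\frac p\kappa\,d\nu .$$
Since $p\le\kappa$, the Schur product theorem shows that the first kernel minus the second is positive semidefinite. So the linear map $e_u\mapsto\tilde e_u$ preserves means and does not increase second moments, simultaneously for all $p\in F\cup G$.

The statistic $\delta$ depends on finitely many coordinates, say $d$, and grows at most linearly. Approximate it by linear combinations of the $e_u$ in $L^2(N(0,2I_d))$. These converge in $L^2(N(x,I_d))$ for every $x$. Their images are therefore Cauchy in $L^2$ under each of the Poisson laws. These laws are mutually absolutely continuous, so the images have a common limit $\tilde\delta$. It has the same mean as $\delta$ and no larger variance.

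Now draw $N\sim\text{Poisson}(n/2)$ and fix $p_0\in F\cap G$. Report $\tilde\delta(X_1,\dots,X_N)$ if $N\le n$, and $Tp_0$ otherwise. We have $P(N>n)\le e^{-n/6}$, and (3.2) and (3.3) give $|Tp-Tp_0|\le Cr\sqrt n$. By Cauchy–Schwarz, the truncation increases the absolute bias and the root risk by at most $Cr\sqrt n\,e^{-n/12}$. For $m\le n/10$ this is at most $Cr2^{-m}\le C\varepsilon$. □

## References

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Butucea, C., Guţă, M. and Nussbaum, M. (2018). Local asymptotic equivalence of pure states ensembles and quantum Gaussian white noise. *Ann. Statist.* **46** 3676–3706.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

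Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence III. *Ann. Statist.* **19** 668–701.

Efromovich, S. and Low, M. G. (1994). Adaptive estimates of linear functionals. *Probab. Theory Related Fields* **98** 261–275.

Holevo, A. S. (1982). *Probabilistic and Statistical Aspects of Quantum Theory*. North-Holland, Amsterdam.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference* **9** 423–453.

Kennedy, R. S. (1973). A near-optimum receiver for the binary coherent state quantum channel. *MIT Res. Lab. Electron. Quart. Progr. Rep.* **108** 219–225.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150** 663–690.

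Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.* **21** 1–13.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** 824–835.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Poletsky, E. A. (1993). Holomorphic currents. *Indiana Univ. Math. J.* **42** 85–144.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge Univ. Press.

Richter, S. and Sundberg, C. (1991). A formula for the local Dirichlet integral. *Michigan Math. J.* **38** 355–379.
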